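# Calibrating Structured Predictors From Maximization Oracles At Vanishing Cost In Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Sarawagi and Jain (2018) calibrate a classifier by adding a kernel penalty, MMCE, to the negative log likelihood (NLL), and leave structured prediction as future work. For structured outputs the classical likelihood-preserving correction, exponential tilting, can be NP-hard to sample from even for a single event. We show that maximization can replace the partition function.

Take any base model that can be sampled, any bounded features whose linear combinations can be maximized by an oracle, and any bounded kernel that is Hölder continuous in the confidence. From $m$ examples we train a sampler whose expected $\mathrm{NLL}+\lambda\,\mathrm{MMCE}^2$ exceeds the *unpenalized* NLL of the base model by at most $4\lambda/\sqrt m$. A randomized model attains $O(\lambda/m)$, which is optimal for $\lambda\ge16$. The number of calls to the base model and the oracle is polynomial in $m$ and the Hölder constant.

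The oracle cannot be avoided in general. If the kernel may see the input, small circuits for calibrated sampling yield small circuits for approximate maximization. For scalar kernels, with outputs and features that do not depend on the input, error $\varepsilon$ is attainable without an oracle at cost $\exp(\tilde O(\varepsilon^{-2}))$, and black-box algorithms need $\exp(\Omega(\varepsilon^{-2}))$.

## 1. Introduction

Accurate neural networks often report unreliable probabilities (Guo et al., 2017), and translation models are no exception (Kumar & Sarawagi, 2019). Kumar et al. (2018) argued that a good remedy should remove the miscalibration and keep what the network gets right. They did this for classifiers by training with a kernel measure of calibration, and named sequence to sequence models as the next target.

A structured model states many confidences at once: that a tag is correct, that two words are aligned, that an answer lies in a given list. All of them come from one distribution over exponentially many outputs. Three kinds of repair are known.

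- Each confidence can be recalibrated separately (Kuleshov & Liang, 2015). The resulting numbers need not come from any distribution.
- The distribution can be tilted until its moments are right (Csiszár, 1975). This never hurts likelihood, but it involves a partition function.
- Moments can be matched by maximization alone (Welling, 2009). The result has small support and may give the true output probability zero.

We obtain a single distribution that is calibrated, nearly as likely as the base model or better, and efficiently samplable. Besides samples from the base model, we need only to maximize linear functions of the features being calibrated. This maximization *does not involve the network*. For tag events it is the Viterbi algorithm, and for alignment events it is bipartite matching, whatever the architecture and however inaccurate the base model is.

The main tool is a sampler that uses one maximization and, on average, at most $e=2.718\ldots$ draws from the base model. It satisfies the inequality through which tilting protects likelihood, although it may be far from the tilted distribution. Section 4 derives the training guarantees from it. Section 6 shows that the oracle is necessary in general, and determines the cost of doing without it for scalar kernels on input-independent features.

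## 2. Problem Setup

Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$, with $y$ in a finite set $\mathcal Y_x$. A model $Q(y|x)$ has $\mathrm{NLL}(Q)=-E_{\mathcal D}\log Q(y|x)$. This is the loss of the whole output, not a per-token average. We can sample from a base model $q$ with finite NLL.

The quantities to be calibrated form a feature vector $\phi(x,y)\in\mathbb R^N$ with $\|\phi\|\le1$. The confidence of $Q$ is
$$r_Q(x)=E_{y\sim Q(\cdot|x)}\,\phi(x,y).$$

A matrix-valued kernel has the form $k(z,z')=\Psi(z)^*\Psi(z')$, where $z=(x,r)$ and $\Psi(z)$ is a linear map from $\mathbb R^N$ to a Hilbert space $\mathcal H$. We assume that for some $L\ge1$ and all $x$ and $r,r'\in\mathbb R^N$, in operator norm,
$$\|\Psi(x,r)\|\le1,\qquad \|\Psi(x,r)-\Psi(x,r')\|^2\le L\|r-r'\|.\tag{1}$$
The calibration error is
$$\mathrm{MMCE}(Q)=\big\|E_{\mathcal D}\big[\Psi(x,r_Q(x))\,(\phi(x,y)-r_Q(x))\big]\big\|_{\mathcal H}.\tag{2}$$

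This definition covers the following cases.

1. **One prediction.** Let $\phi=1[y=\hat y(x)]$ for a fixed decoder $\hat y$, and let $\Psi=\psi(r)$ be the feature map of the Laplacian kernel. Then (2) is the measure of Kumar et al. (2018). Their width $0.4$ gives $L=5$.
2. **Many events.** Let $\phi_j=N^{-1/2}1[y\in E_j(x)]$ and $\Psi(x,r)v=\bigoplus_j v_j\psi(\sqrt N r_j)$. Then $\mathrm{MMCE}^2$ is the average squared MMCE of the $N$ events, and $L=5\sqrt N$.
3. **Scalar kernels.** Let $\Psi(x,r)v=\psi(x,r)\otimes v$. This tests the confidences jointly (Widmann et al., 2019; 2021).

The kernel may depend on $x$. For instance, it may include the indicator of the inputs on which the base model was highly confident in some event. A small MMCE then ties the new average confidence on those inputs to the true frequency of the event there.

A **$\zeta$-oracle** is a deterministic procedure that, given $x$ and $\theta\in\mathbb R^N$, returns $y^*\in\mathcal Y_x$ with
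$$\langle\theta,\phi(x,y^*)\rangle\ge\max_y\langle\theta,\phi(x,y)\rangle-\zeta\|\theta\|.$$
Exact polynomial-time oracles exist for tags and adjacent tag pairs, constituent spans, dependency arcs and alignment links. They also exist for any partition of the outputs in which one member of each part is known.

## 3. A Trainable Sampler Without a Partition Function

Fix an input $x$ and omit it from the notation.

**The sampler $T_\theta$.** Obtain $y^*$ from the oracle and put
$$\Delta(y)=\max\{0,\langle\theta,\phi(y^*)-\phi(y)\rangle\},\qquad \alpha(y)=e^{-\Delta(y)}.$$
Draw $y\sim q$ and $U$ uniform on $[0,1]$. If $U\le\alpha(y)$, return $y$. Otherwise, if $U\le1/e$, return $y^*$. Otherwise draw again.

Each round stops with probability $s=E_q\max\{\alpha,1/e\}\ge1/e$, so the expected number of draws is at most $e$. The output has law
$$T_\theta=w_\theta\,q+b_\theta\,\delta_{y^*},\qquad w_\theta=\alpha/s\le e,\quad b_\theta\ge0.\tag{3}$$

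**The procedure Project.** This turns a target confidence $\rho$, with $\|\rho\|\le1$, into a model. It has parameters $\kappa>0$ and $n\in\mathbb N$. Start from $u_0=\rho$, and for $t=0,\dots,n^2-1$ set
$$\theta_t=\frac{\rho-u_t}{\kappa},\qquad \tilde y_t\sim T_{\theta_t},\qquad u_{t+1}=u_t+\frac{\phi(\tilde y_t)-u_t}{n}.\tag{4}$$
Return the model $Q=\operatorname{avg}_tT_{\theta_t}$ and the vector $\bar u=\operatorname{avg}_tu_t$, which estimates $r_Q$. All the $u_t$ lie in the unit ball.

For the analysis, put $\ell(y)=-\log\operatorname{avg}_tw_{\theta_t}(y)$. By (3),
$$\ell(y)\ge-1,\qquad -\log Q(y)\le-\log q(y)+\ell(y).\tag{5}$$

### 3.1. Minimizing MMCE during training

Given a number of steps $J$ and a weight $\lambda>0$, let
$$\eta=\frac1{2\sqrt J},\qquad \kappa=\frac\eta\lambda,\qquad n=\lceil400LJ\rceil.$$
Let $\Pi$ be Euclidean projection onto the unit ball. For directions $h_1,\dots,h_J\in\mathcal H$, define $\rho_1(x)=0$ and
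$$(Q_j(\cdot|x),\bar u_j(x))=\mathrm{Project}(\rho_j(x)),\qquad
\rho_{j+1}(x)=\Pi\big(\bar u_j(x)+\eta\,\Psi(x,\bar u_j(x))^*h_j\big).\tag{6}$$
Step $j$ uses an independent random seed $\omega_j$, shared by all inputs. Once the seeds are stored, $Q_j$ is an ordinary conditional distribution. The embedded residual of an example at step $j$ is
$$g_j(x,y)=\Psi(x,\bar u_j(x))\,(\phi(x,y)-\bar u_j(x)),\qquad\|g_j\|\le2.$$

**Training.** Given examples $(x_1,y_1),\dots,(x_m,y_m)$, take $J=m$ and $h_j=g_j(x_j,y_j)$. Return $Q_j$ for a uniformly random $j$. With this choice, the update in (6) needs one evaluation of $k$.

### 3.2. Why does the sampler work?

The tilt $q_\theta\propto q\,e^{\langle\theta,\phi\rangle}$ satisfies
$$\log\frac{q(y)}{q_\theta(y)}\le\langle\theta,\,r_{q_\theta}-\phi(y)\rangle,\tag{7}$$
because $\mathrm{KL}(q_\theta\|q)\ge0$. The right side is a calibration residual, so once its mean vanishes no likelihood has been lost.

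The tilt itself is out of reach. Let $x$ be a satisfiable formula in $d$ variables and let $y=(z,b)$. The base model draws $z\in\{0,1\}^d$ uniformly. It then sets $b=1$ with probability $1/2$ if $z$ satisfies $x$, and with probability $4^{-d}$ otherwise. Take $\phi=b$, for which the oracle is trivial, and let the true $y$ be uniform.

Every tilt preserves the conditional law of $z$ given $b=1$, and under that law $z$ satisfies $x$ with probability at least $1/2$. One sample from the calibrated tilt therefore solves the formula with probability at least $1/4$.

The sampler $T_\theta$ does not attempt this search. It gives the mass it cannot place to $y^*$, and we show next that (7) survives.

## 4. Analyzing Properties of the Trained Model

### 4.1. The likelihood inequality

**Lemma 1.** *Let $v_\theta$ be the mean of $\phi$ under $T_\theta$. For every $y$,*
$$-\log w_\theta(y)\le\langle\theta,v_\theta-\phi(y)\rangle+\zeta\|\theta\|.$$

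*Proof.* The function $F(a)=a\log(1/a)$ is concave and increases on $(0,1/e]$. Since $\Delta(y^*)=0$,
$$\langle\theta,\phi(y^*)-v_\theta\rangle\le E_{T_\theta}\Delta=\frac{E_qF(\alpha)}s\le\frac{E_qF(\max\{\alpha,1/e\})}s\le\frac{F(s)}s=-\log s.$$
The oracle guarantee gives $\Delta(y)\le\langle\theta,\phi(y^*)-\phi(y)\rangle+\zeta\|\theta\|$. Substitute both bounds into $-\log w_\theta(y)=\Delta(y)+\log s$. □

The next lemma says that Project behaves like a Euclidean projection, with likelihood included in the account.

**Lemma 2.** *For every fixed $y$ and $\|\rho\|\le1$, with expectations over the draws in (4),*
$$E\big[2\kappa\,\ell(y)+\|\phi(y)-\bar u\|^2\big]\le\|\phi(y)-\rho\|^2+\frac4n+4\zeta,\qquad E\|r_Q-\bar u\|\le\frac3n.$$

*Proof.* Write $f=\phi(y)$. We have $\kappa\|\theta_t\|\le2$, and $\phi(\tilde y_t)$ has conditional mean $v_{\theta_t}$. Convexity of $-\log$ and Lemma 1 give
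$$2\kappa\,E\ell(y)\le E\operatorname{avg}_t2\langle\rho-u_t,\phi(\tilde y_t)-f\rangle+4\zeta.$$
Split $\phi(\tilde y_t)-f=(u_t-f)+n(u_{t+1}-u_t)$. The two parts satisfy
$$2\langle\rho-u_t,u_t-f\rangle\le\|\rho-f\|^2-\|u_t-f\|^2,$$
$$2\langle\rho-u_t,u_{t+1}-u_t\rangle=\|\rho-u_t\|^2-\|\rho-u_{t+1}\|^2+\|u_{t+1}-u_t\|^2.$$
Since $u_0=\rho$ and $\|u_{t+1}-u_t\|\le2/n$, the second line averages to at most $4/n^2$. Also $\operatorname{avg}_t\|u_t-f\|^2\ge\|\bar u-f\|^2$. This proves the first claim.

For the second claim,
$$r_Q-\bar u=\operatorname{avg}_t\big(v_{\theta_t}-\phi(\tilde y_t)\big)+\frac{u_{n^2}-u_0}{n}.$$
The first term averages $n^2$ martingale differences, each with second moment at most 1. Its expected norm is thus at most $1/n$. The second term has norm at most $2/n$. □

**Lemma 3.** *Run (6) with $\zeta\le1/(8J)$ and $\|h_j\|\le2$. Suppose each $\omega_j$ is independent of the earlier seeds and directions. Then for every fixed $(x,y)$,*
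$$\operatorname{avg}_jE\Big[\frac{\ell_j(x,y)}\lambda+\langle h_j,g_j(x,y)\rangle\Big]\le\frac3{\sqrt J}.\tag{8}$$
*Moreover, let $g'_j$ be $g_j$ with $\bar u_j$ replaced by the true confidence $r_{Q_j}$. Then*
$$E\|g'_j(x,y)-g_j(x,y)\|\le\frac1{4\sqrt J}.\tag{9}$$

*Proof.* Put $f=\phi(x,y)$. Since $f$ lies in the unit ball, $\Pi$ does not increase the distance to it. Hence
$$\|f-\rho_{j+1}\|^2\le\|f-\bar u_j\|^2-2\eta\langle h_j,g_j\rangle+4\eta^2.$$
The seed $\omega_j$ is independent of $\rho_j$, so Lemma 2 applies. As $4\eta^2+4/n+4\zeta\le2/J$, we get
$$2\eta\,E\big[\ell_j/\lambda+\langle h_j,g_j\rangle\big]\le E\|f-\rho_j\|^2-E\|f-\rho_{j+1}\|^2+2/J.$$
The right sides sum to at most 3, and $2\eta J=\sqrt J$. This proves (8).

By (1), $\|g_j'-g_j\|\le D+2\sqrt{LD}$, where $D=\|r_{Q_j}-\bar u_j\|$. By Lemma 2 and Jensen's inequality, the expectation is at most $3/n+2\sqrt{3L/n}\le1/(4\sqrt J)$. □

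### 4.2. Calibration at vanishing cost in likelihood

**Theorem 1.** *Assume (1), and a $\zeta$-oracle with $\zeta\le1/(8m)$. For every $\mathcal D$, $q$ and $\lambda>0$, the model $Q$ trained in Section 3.1 satisfies*
$$E\big[\mathrm{NLL}(Q)+\lambda\,\mathrm{MMCE}^2(Q)\big]\le\mathrm{NLL}(q)+\frac{4\lambda}{\sqrt m},\qquad E\,\mathrm{MMCE}^2(Q)\le\frac1\lambda+\frac4{\sqrt m}.$$
*In particular, for $\varepsilon\in(0,1]$, the choice $\lambda=2/\varepsilon^2$ and $m=\lceil64/\varepsilon^6\rceil$ gives*
$$E\,\mathrm{MMCE}(Q)\le\varepsilon,\qquad E\,\mathrm{NLL}(Q)\le\mathrm{NLL}(q)+\varepsilon.\tag{10}$$
*Expectations are over the training sample and the algorithm. Training makes $O(L^2m^4)$ expected calls to the base sampler, the oracle, $\phi$ and $k$. Preparing $Q(\cdot|x)$ for a new input makes $O(L^2m^3)$ expected calls. Each output then costs at most $e$ base draws on average.*

*Proof.* Let $G_j=E_{\mathcal D}\,g_j$. Condition on $\omega_1,\dots,\omega_j$ and the first $j-1$ examples. For a fresh $(x,y)\sim\mathcal D$, the vectors $h_j$ and $g_j(x,y)$ are then independent, with common mean $G_j$. Averaging (8) over $(x,y)$ gives
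$$\operatorname{avg}_jE\big[E_{\mathcal D}\ell_j/\lambda+\|G_j\|^2\big]\le3/\sqrt m.$$
Now $\mathrm{MMCE}(Q_j)=\|E_{\mathcal D}\,g_j'\|$, and $a^2\le b^2+4|a-b|$ for $a,b\in[0,2]$. So (9) yields
$$\operatorname{avg}_jE\big[E_{\mathcal D}\ell_j/\lambda+\mathrm{MMCE}^2(Q_j)\big]\le4/\sqrt m.$$
The two inequalities of (5) give the two bounds, and (10) follows by substitution.

Running (6) on one input invokes $T_\theta$ at most $mn^2$ times. Training does this for $m$ inputs. □

The size of $\mathcal Y_x$, the length of the outputs and the divergence between $q$ and the truth do not appear in these bounds.

### 4.3. The optimal rate

A *randomized model* draws a fresh seed $\omega$ for each input. It then uses a model $Q_\omega$ and reports its confidence $r_{Q_\omega}(x)$. The expectations in NLL and in (2) now include $\omega$.

**Theorem 2.** *Assume (1), and a $\zeta$-oracle with $\zeta\le1/(8m^2)$. From $m$ examples and $\mathrm{poly}(L,m)$ expected calls, one can train and run a randomized model $Q$ with*
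$$E\big[\mathrm{NLL}(Q)+\lambda\,\mathrm{MMCE}^2(Q)\big]\le\mathrm{NLL}(q)+\frac{29\lambda}m.$$
*For $\lambda\ge16$, no algorithm guarantees an excess below $\lambda/(256m)$.*

*Proof.* Put $H_0=0$. The $i$-th randomized model runs (6) with $J=m^2$, weight $4\lambda$, fresh seeds and all directions equal to $H_{i-1}$. It stops at a uniformly random step. Let $\gamma_i$ and $\ell^{(i)}$ be its values of $g$ and $\ell$ on $(x_i,y_i)$, and put $H_i=H_{i-1}+\gamma_i/m$. Then $\|H_i\|\le2$, and (8) gives
$$E\big[\ell^{(i)}/(4\lambda)+\langle H_{i-1},\gamma_i\rangle\big]\le3/m.$$
Since $\|H_m\|^2\le\frac2m\sum_i\langle H_{i-1},\gamma_i\rangle+\frac4m$, it follows that
$$E\|H_m\|^2+\frac1{2\lambda}\operatorname{avg}_iE\ell^{(i)}\le\frac{10}m.$$

The final model includes a uniformly random $i$ in its seed. Its population mean of $g$ is $G=\operatorname{avg}_iE[\gamma_i\mid\text{past}]$. The difference $H_m-G$ is an average of $m$ martingale differences with second moments at most 4. Therefore $E\|G\|^2\le2E\|H_m\|^2+8/m$, and
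$$E\|G\|^2+\frac1\lambda\operatorname{avg}_iE\ell^{(i)}\le\frac{28}m.$$
Passing from $\|G\|^2$ to $\mathrm{MMCE}^2$ costs $1/m$, by (9). Now apply (5).

For the lower bound take one input, $y\in\{0,1\}$, $\phi=y$, $\Psi=1$ and a fair coin $q$. Let the true mean be $1/2\pm\delta$, with a random sign and $\delta=1/(8\sqrt m)$. The two laws of the sample have KL divergence at most $1/6$, so their total variation distance is below $1/2$.

Here MMCE is the error of the model's mean. Since $(a-\delta)^2+(a+\delta)^2\ge2\delta^2$ for all $a$, we get $E\,\mathrm{MMCE}^2\ge\delta^2/2$. No model improves on $\mathrm{NLL}(q)$ by more than $\mathrm{KL}(\frac12+\delta\,\|\,\frac12)\le4\delta^2$. The excess is thus at least $(\lambda/2-4)\delta^2\ge\lambda/(256m)$. □

## 5. Related Work

Kernel calibration measures originate with Kumar et al. (2018). Widmann et al. (2019; 2021) extended them to probability vectors and general predictive distributions. Błasiok et al. (2023) related the Laplacian measure to the distance from calibration. Kuleshov & Liang (2015) introduced event-wise calibration for structured outputs.

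That moment matching by tilting improves likelihood is the Pythagorean identity of Csiszár (1975). Khalifa et al. (2021) apply such tilts to text, and Singh & Vishnoi (2014) relate computing maximum-entropy distributions to counting. Braverman et al. (2020) and Cao et al. (2025) calibrate the entropy of a language model; the latter preserve log loss given a black box that fits future entropy. A recent preprint (arXiv:2612.33043) studies sequence-level moment matching by rejection sampling. Truncated rejection sampling is standard as a way to approximate a target (Block & Polyanskiy, 2023). Lemma 1 uses it where no efficient approximation need exist.

Mixing a likely model with a well-behaved generator costs only $\log(1/\varepsilon)$ nats if the former has weight $\varepsilon$ (Theis et al., 2016). However, that mixture multiplies the probability of every output the generator misses by $\varepsilon$, and its cost grows as calibration improves. In (10) both errors tend to zero.

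Several of our steps adapt known ideas.

- Iteration (4) is a form of herding, or conditional gradient (Welling, 2009; Bach et al., 2012).
- The squared-error potential comes from multicalibration (Hébert-Johnson et al., 2018). Dwork et al. (2022) extended such guarantees to generated outcomes.
- The outer loop of Theorem 2 is defensive forecasting (Vovk et al., 2005). Replacing its fixed point by a randomized solution follows Farina & Perdomo (2026a;b).
- The partition in Theorem 4 follows Boedihardjo et al. (2024).

We know of no earlier method that combines kernel calibration with vanishing loss of likelihood using only sampling and maximization.

## 6. Is the Oracle Needed?

### 6.1. Calibration implies maximization

Suppose inputs have $d$ bits, outputs have $\mathrm{poly}(d)$ bits, and $\phi$ is computable in polynomial time. A *query* is a pair $(x,\theta)$, where $\|\theta\|\le1$ and $\theta$ is described by $b$ bits. Treat the query as the model's input, and take $\Psi((x,\theta),r)v=\langle\theta,v\rangle$. This kernel satisfies (1).

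**Theorem 3.** *Suppose that for every data distribution and every $\varepsilon$, some model with $\mathrm{MMCE}\le\varepsilon$ for this kernel is sampled by a circuit of size $\mathrm{poly}(d,b,1/\varepsilon)$. Then circuits of size $\mathrm{poly}(d,b,1/\varepsilon)$ maximize $\langle\theta,\phi(x,y)\rangle$ to within $\varepsilon$ on every query.*

*Proof.* Let $A$ be a set of queries. Let $\mathcal D$ be uniform on $A$, with an exact maximizer as the true output. The MMCE of a model is then its expected suboptimality.

Take a model with $\mathrm{MMCE}\le\varepsilon/2$. By Markov's inequality, some fixing of its random bits answers at least half of $A$ to within $\varepsilon$. Start with all queries and repeat on those that remain. After $O(d+b)$ rounds none remain. The final circuit runs all these circuits and keeps the best answer. □

For example, take the events $y_i\ne y_j$ on binary sequences. Maximization is then MAX-CUT, so small calibrated samplers do not always exist unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

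Theorem 3 asks nothing about likelihood. With Theorem 1 it shows that, up to non-uniformity, the computation needed for calibration under all efficiently computable kernels satisfying (1) already suffices to keep the likelihood.

### 6.2. Scalar kernels without an oracle

**Theorem 4.** *Suppose that $\mathcal Y$ and $\phi$ do not depend on $x$, and that $\Psi(x,r)v=\psi(x,r)\otimes v$ satisfies (1). For $\varepsilon\in(0,1/2)$, guarantee (10) is attainable with no oracle. The expected number of examples, base draws and evaluations of $\phi$ and $k$ is*
$$\mathrm{poly}(L)\cdot\exp\big(O(\varepsilon^{-2}\log(1/\varepsilon))\big).$$

*Proof.* We obtain $E\,\mathrm{MMCE}\le13\varepsilon$, and rescaling $\varepsilon$ finishes the proof. Let $\nu$ be the law of an output that, with equal probability, is the true $y$ or a draw from $q(\cdot|x)$.

*Partition.* Estimate $\Sigma=E_\nu\phi\phi^\top$ by the empirical matrix $\hat\Sigma$ of $\lceil\varepsilon^{-4}\rceil$ draws, so that $E\|\Sigma-\hat\Sigma\|_F\le\varepsilon^2$. At most $\varepsilon^{-2}$ eigenvalues of $\hat\Sigma$ exceed $\varepsilon^2$. Let their eigenvectors span $V$.

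Cut each of these coordinates into intervals of length $\varepsilon^2$. This assigns each output $y$ to a cell $c(y)$, among $K\le(3/\varepsilon^2)^{1/\varepsilon^2}$ cells whose projections on $V$ have diameter at most $\varepsilon$. Splitting a unit vector $a$ along $V$ and $V^\perp$ gives
$$E_\nu\operatorname{Var}(\langle a,\phi\rangle\mid c)\le4\varepsilon^2+2\|\Sigma-\hat\Sigma\|_F.$$

*Representatives.* Draw $M=\lceil K/\varepsilon^2\rceil$ more outputs from $\nu$. Let $A_c$ list the $n_c$ draws in cell $c$, or one arbitrary draw if $n_c=0$. Let $\mu_c$ be the mean of $\phi$ on $A_c$.

Given $n_c$, we have $E\|\mu_c-E_\nu[\phi|c]\|^2\le4/(n_c+1)$. Also $\nu(c)\,E[1/(n_c+1)]\le1/M$. Put $\xi(y)=\phi(y)-\mu_{c(y)}$ and $\sigma^2=\|E_\nu\xi\xi^\top\|_{\rm op}$. Then
$$E\sigma^2\le6\varepsilon^2+4K/M\le10\varepsilon^2.$$

*Training.* For each cell add an output $\star_c$, with base probability zero, cell $c$ and $\phi(\star_c)=\mu_c$. Let $m$ be the sample size in (10) for accuracy $\varepsilon/\sqrt{2K}$, and let $\delta=1/(16m)$. With $\mathbf e_c$ the standard basis of $\mathbb R^K$, use the features and kernel
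$$\phi'(y)=\tfrac1{\sqrt2}\big(\mathbf e_{c(y)},\,\delta\phi(y)\big),\qquad\Psi'(x,(r_1,r_2))(v_1,v_2)=\psi(x,\sqrt2\,r_2/\delta)\otimes v_1.$$
Condition (1) holds with constant $\sqrt2L/\delta$. Returning the $\star_c$ with the largest $\theta_c$ is a $2\delta$-oracle for $\phi'$.

Theorem 1 thus gives a model $Q$ with expected excess NLL at most $\varepsilon$. Its error $\mathrm{MMCE}'$ for the new features has expectation at most $\varepsilon/\sqrt{2K}$. By (3), $Q$ is $wq$, with $w\le e$, plus mass on the outputs $\star_c$. Replacing $\star_c$ by a uniform draw from $A_c$ preserves $r_Q$ and cannot increase NLL.

*Calibration.* Substitute $\phi=\mu_{c}+\xi$ in (2), noting that $\xi(\star_c)=0$. The matrix with columns $\mu_c$ has norm at most $\sqrt K$. Writing $\psi=\psi(x,r_Q(x))$,
$$\mathrm{MMCE}(Q)\le\sqrt{2K}\,\mathrm{MMCE}'+\|E_{\mathcal D}\,\psi\otimes\xi\|+\|E_xE_{y\sim q}\,w\psi\otimes\xi\|.$$
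For any random vector $Z$, Cauchy–Schwarz in each coordinate of $Z$ gives $\|E\,Z\otimes\xi\|^2\le E\|Z\|^2\,\|E\xi\xi^\top\|_{\rm op}$. Both output laws above are at most $2\nu$, and $E_qw^2\le e$. The last two terms are therefore at most $\sqrt2\,\sigma$ and $\sqrt{2e}\,\sigma$. The expected total is below $13\varepsilon$. □

The exponent is optimal up to the logarithm.

**Theorem 5.** *Consider an algorithm for the setting of Theorem 4 that accesses $\phi$ only by evaluation. Let $M$ bound its expected number of examples and evaluations, in training and in producing one output. If it always achieves $E\,\mathrm{MMCE}\le\varepsilon$, then $M\ge\exp(\Omega(\varepsilon^{-2}))$ as $\varepsilon\to0$, even with no requirement on likelihood.*

*Proof.* Let $N=\lfloor1/(25\varepsilon^2)\rfloor$ and let $\pi$ be a uniformly random permutation of $\mathcal Y=\{\pm1\}^N$. Take $x$ uniform on $\{\pm1\}^N$, a uniform base model, and
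$$y=\pi^{-1}(x),\qquad \phi(y)=\pi(y)/\sqrt N,\qquad \psi(x,r)=x/\sqrt N.$$
Let $\hat y$ be the model's output on a fresh $x$. Bounding the Frobenius norm below by the trace divided by $\sqrt N$,
$$\mathrm{MMCE}=\tfrac1N\big\|E\,x(x-\pi(\hat y))^\top\big\|_F\ge N^{-1/2}\big(1-E\langle x,\pi(\hat y)\rangle/N\big).$$

Fix $x$, and call $z$ *good* if $\langle x,z\rangle\ge N/2$. By Hoeffding's inequality, at most a fraction $e^{-N/8}$ of values are good. Reveal $\pi$ as it is used, counting $\hat y$ as one more evaluation. An example reveals a uniform value, and an evaluation at a new point reveals a uniform unused value. So each of the first $2^{N-1}$ steps reveals a new good value with conditional probability at most $2e^{-N/8}$.

There are more than $2^{N-1}$ steps with probability at most $(M+1)2^{1-N}$. Hence $\pi(\hat y)$ is good with probability at most $4(M+1)e^{-N/8}$.

If $M+1\le e^{N/8}/8$, this probability is at most $1/2$, and $E\langle x,\pi(\hat y)\rangle\le3N/4$. For some $\pi$ we then have $E\,\mathrm{MMCE}\ge1/(4\sqrt N)>\varepsilon$. □

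## 7. Conclusion

We showed that a structured model can be calibrated in MMCE at vanishing expected cost in likelihood, provided linear functions of the calibrated features can be maximized. The base model is used only as a sampler, and its partition functions are never computed. Maximization is also necessary when the kernel may see the input. For scalar kernels on input-independent features, it can be traded for a cost exponential in about $1/\varepsilon^2$.

These results are theoretical. Our polynomials have large degree and we report no experiments. The trained model is a sampler built around the network, and the oracle's outputs may look unnatural in respects that $\phi$ does not measure. Calibration holds given the input. We leave open whether one efficient model can also be calibrated given every prefix of the output, at the same cost in likelihood.

## References

Bach, F., Lacoste-Julien, S., and Obozinski, G. On the equivalence between herding and conditional gradient algorithms. In *ICML*, 2012.

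Błasiok, J., Gopalan, P., Hu, L., and Nakkiran, P. A unifying theory of distance from calibration. In *STOC*, 2023.

Block, A. and Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*, 2023.

Boedihardjo, M., Strohmer, T., and Vershynin, R. Covariance's loss is privacy's gain. *Foundations of Computational Mathematics*, 2024.

Braverman, M., Chen, X., Kakade, S., Narasimhan, K., Zhang, C., and Zhang, Y. Calibration, entropy rates, and memory in language models. In *ICML*, 2020.

Cao, S., Valiant, G., and Liang, P. On the entropy calibration of language models. In *NeurIPS*, 2025.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. Beyond Bernoulli: Generating random outcomes that cannot be distinguished from nature. In *ALT*, 2022.

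*Efficient calibration via rejection sampling.* arXiv:2612.33043, 2026.

Farina, G. and Perdomo, J. C. Defensive generation. Preprint, 2026a.

Farina, G. and Perdomo, J. C. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026b.

Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. On calibration of modern neural networks. In *ICML*, 2017.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

Khalifa, M., Elsahar, H., and Dymetman, M. A distributional approach to controlled text generation. In *ICLR*, 2021.

Kuleshov, V. and Liang, P. Calibrated structured prediction. In *NIPS*, 2015.

Kumar, A. and Sarawagi, S. Calibration of encoder decoder models for neural machine translation. arXiv:1903.00802, 2019.

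Kumar, A., Sarawagi, S., and Jain, U. Trainable calibration measures for neural networks from kernel mean embeddings. In *ICML*, 2018.

Singh, M. and Vishnoi, N. Entropy, optimization and counting. In *STOC*, 2014.

Theis, L., van den Oord, A., and Bethge, M. A note on the evaluation of generative models. In *ICLR*, 2016.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

Welling, M. Herding dynamical weights to learn. In *ICML*, 2009.

Widmann, D., Lindsten, F., and Zachariah, D. Calibration tests in multi-class classification: A unifying framework. In *NeurIPS*, 2019.

Widmann, D., Lindsten, F., and Zachariah, D. Calibration tests beyond classification. In *ICLR*, 2021.
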